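# Optimal counting and estimation in topic models with more topics than documents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for estimating the word-topic matrix of an anchor-word topic model require the number of documents $n$ to be at least the number of topics $K$. We determine what can be learned when $n$ is much smaller than $K$.

We first show that the smallest corpus from which $K$ topics can be counted, with error probability $1/K$, has of the order of $K^{(n+2)/(n-2)}\log K$ words. The constants are universal over $3\le n\le K/2$. The lower bound rests on a bound, in the Hellinger metric, for the number of well separated extreme rays of a cone.

We then consider dictionaries of $p$ words, each used by at most $s$ topics. We give a polynomial-time estimator that knows neither $K$, $s$, the anchor words nor the topic weights. For suitable weights, $n\asymp s\log(K/s)$ sufficiently long documents, of total length $T$, yield the $\ell_1$ rate $K\sqrt{ps/T}$. This rate has no logarithmic factor, and it could not be improved even if the topic behind every sampled word were revealed. The shortage of documents affects only a second term of the risk, whose exact order we find.

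**Keywords:** topic model, anchor words, rank deficiency, number of topics, minimax estimation, Hellinger distance, expander graph

## 1 Introduction

### 1.1 Background

A corpus consists of $n$ independent documents of lengths $N_1,\dots,N_n$, written with a dictionary of $p$ words. In a topic model the word counts satisfy
$$
Y_{\cdot i}\sim \mathrm{Multinomial}_p(N_i,\Pi_{\cdot i}),\qquad \Pi=AW, \tag{1}
$$
where the columns of the $p\times K$ matrix $A$ and of the $K\times n$ matrix $W$ are probability vectors. A word is an *anchor word* of topic $k$ if its row in $A$ is supported on $\{k\}$. We write $T=\sum_iN_i$ for the size of the corpus.

The statistical theory for estimating $A$ with anchor words assumes that $W$ has rank $K$, so that $n\ge K$ (Arora, Ge and Moitra, 2012; Bing, Bunea and Wegkamp, 2020a,b; Wu, Zhang and Cai, 2023; Tran, Liu and Donnat, 2023; Ke and Wang, 2024). This excludes corpora made of a few long documents. Such data arise in metagenomics, where a few deeply sequenced samples can contain hundreds of species, and sequences are grouped by their abundance across samples (Alneberg et al., 2014).

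Our starting point is a feature of Bing, Bunea and Wegkamp (2020a), henceforth BBW. Their method for finding $K$ uses only a condition on the angles between the rows of $W$. Their Example 3, with $K=n=5$, shows that this condition does not imply full rank. They restore the rank condition when they estimate $A$. This suggests the question of the present paper: *by how much can the topics outnumber the documents, and what does it cost to count them and to estimate them?*

### 1.2 Outline and contributions

Section 2 describes what is identifiable without a rank condition.

**Estimation of $K$.** Section 3 shows that the smallest corpus from which $K$ topics can be counted has size
$$
T\asymp K^{(n+2)/(n-2)}\log K,\qquad 3\le n\le K/2. \tag{2}
$$
Three documents can therefore reveal any number of topics, at the cost of $K^5\log K$ words. Four documents need $K^3\log K$ words. Once $n\gtrsim\log K$, the cost is $K\log K$. The lower bound, Theorem 2, holds for every $A$ and $W$. It is attained by a variant of the algorithm of BBW, on matrices that satisfy their angle condition.

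**Estimation of $A$.** Section 4 treats matrices $A$ with at most $s$ nonzero entries per row. Put $\Lambda=s\log(K/s)$. For $\Lambda\lesssim n\le K$ and $T\ge p\log^2p$, the minimax $\ell_1$ risk at the most favorable $W$ has the exact order
$$
K\min\left\{1,\ \sqrt{\frac{ps}{T}}+\frac{p\Lambda}{T\log(en/\Lambda)}\right\}. \tag{3}
$$
The lower bound, Theorem 6, holds for every $W$, even a known one. It also shows that the second term deteriorates exponentially in $\Lambda/n$ when $n<\Lambda$. The upper bound, Theorem 7, does not use knowledge of $W$. It requires an approximate form of the parameter orthogonality characterized in Proposition 1 of BBW. Corollary 9 extends it to sparse Dirichlet weights.

**Earlier work.** Robust recovery of anchors without a rank condition is studied, under deterministic noise, by Arora, Ge, Kannan and Moitra (2012) and Bittorf et al. (2012). Ding, Ishwar and Saligrama (2015) show that a simplicial condition is necessary for finding the anchor words, and that affine independence is necessary for recovering an unrestricted $A$. The overcomplete models of Anandkumar et al. (2015) have more topics than *words*, which is a different regime. We are not aware of an earlier form of (2) or (3). The ideas we borrow from convex geometry and sparse recovery are credited in Remark 1 and Section 4.3.1.

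**Summary of new contributions.** We obtain

- (a) the exact order of the corpus size needed to count $K$ topics in $n$ documents;
- (b) a bound on the number of Hellinger-separated extreme rays, with a constant that does not depend on the dimension;
- (c) a minimax lower bound for $A$ that is valid for every $W$ and depends on $n$ separately from $T$;
- (d) a tuning-free estimator that attains this bound, while $K$ may be exponential in $n/s$.

Except for Proposition 1, the results are proved in the appendices.

### 1.3 Notation

For $x,x'\in\mathbb R_+^n$ and $E\subseteq[n]$, let $x(E)=\sum_{i\in E}x_i$ and $H^2(x,x')=\sum_i(\sqrt{x_i}-\sqrt{x_i'})^2$. For probability vectors,
$$
\mathrm{TV}(x,x'):=\tfrac12\|x-x'\|_1\le H(x,x'),\qquad \big|\sqrt{x(E)}-\sqrt{x'(E)}\big|\le H(x,x'). \tag{4}
$$
The loss is $L_1(\hat A,A)=\min_P\|\hat A-AP\|_1$, where the norm is entrywise and $P$ ranges over permutation matrices. We give it its maximal value $2K$ if $\hat A$ has the wrong number of columns. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are universal.

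## 2 Preliminaries

### 2.1 Profiles

Let $Y_j\in\mathbb N^n$ be the counts of word $j$, with mean $M_j=(N_i\Pi_{ji})_{i\le n}$. The expected numbers of occurrences of word $j$ and of topic $k$ are
$$
m_j=\|M_j\|_1,\qquad t_k=\sum_iN_iW_{ki},
$$
and we put $m=\min_jm_j$. The *profiles* $y_j=M_j/m_j$ and $q_k=(N_iW_{ki}/t_k)_{i\le n}$ are probability vectors on the documents. Model (1) becomes
$$
y_j=\sum_k\tilde A_{jk}q_k,\qquad \tilde A_{jk}=A_{jk}t_k/m_j,\qquad \sum_k\tilde A_{jk}=1 .
$$
Let $I_k$ be the set of anchor words of topic $k$. Let $S_j$ be the support of row $j$ of $A$, and $s_j=|S_j|$. Let $D_k$ be the support of $q_k$, and $D_S=\bigcup_{k\in S}D_k$. Finally, $K(\Pi)$ is the number of extreme rays of the cone generated by the rows of $\Pi$.

### 2.2 Main assumptions

**Assumption 1.** Every $I_k$ is nonempty, and no $q_k$ lies in the cone generated by the other $q_l$.

The second part says that no topic is redundant. It follows from
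$$
\nu:=\min_{k\ne l}\ n\langle q_k,\,q_k-q_l\rangle>0,
$$
which, for equal document lengths, is the angle condition of BBW. The next two assumptions are used only in Section 4.

**Assumption 2.** $s_j\le s$ for every word $j$.

**Assumption 3.** Every nonempty set $S$ of at most $2s$ topics satisfies
$$
\frac1{|S|}\sum_{k\in S}q_k\big(D_{S\setminus\{k\}}\big)\le\frac1{20}.
$$

BBW show that $A$ and $W$ are orthogonal parameters exactly when no word shares more than one topic with any document. For a word spread evenly over $S$, the left side above is the fraction of its occurrences that fall in documents where this fails. If the fraction had to be zero, each document would contain a single topic, and $n\ge K$. Allowing the fraction $1/20$ brings the required number of documents down to the order of $s\log(K/s)$.

**Proposition 1.** *(a) Every column-stochastic $\Pi$ without zero rows has a factorization (1) that satisfies Assumption 1. In any such factorization $K=K(\Pi)$, and the pairs $(q_k,I_k)$ are unique up to relabeling.*

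*(b) Under Assumptions 1–3, $A$ is also unique up to relabeling.*

*Proof.* (a) Choose one row of $\Pi$ on each extreme ray, and write every row as a nonnegative combination of these. Rescale so that the columns of $A$ sum to one. The columns of $W$ then sum to one as well. Conversely, under Assumption 1 the $q_k$ are the vertices of the convex hull of the $y_j$, and $I_k=\{j:y_j=q_k\}$.

(b) Two representations of $y_j$ differ by a vector $x$ with $\sum_kx_kq_k=0$ and support $S$ of size at most $2s$. If $S\ne\emptyset$, Assumption 3 gives a document that contains exactly one topic of $S$, a contradiction. Thus $\tilde A$ is unique, and $A$ is obtained by normalizing the columns of $(m_j\tilde A_{jk})$. ∎

**Example 1.** Take four documents of equal length and six topics, one spread evenly over each pair of documents. Then $\nu=1$, so the six topics and their anchor words are identifiable. However, $q_{12}+q_{34}=q_{13}+q_{24}$, so a word used by two topics need not be identifiable. Counting and estimation thus require different conditions.

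## 3 Estimation of the number of topics

A topic can be split in two by an arbitrarily small change in $\Pi$. As in Donoho (1988), we therefore ask for a one-sided guarantee that needs no assumptions. Call $\hat K$ *$\beta$-honest* if
$$
\mathbb P_\Pi\{\hat K\le K(\Pi)\}\ge1-\beta\qquad\text{for every }\Pi .
$$
We say that the topics of $\Pi$ *can be counted at level $\beta$* if some $\beta$-honest estimator satisfies $\mathbb P_\Pi\{\hat K=K(\Pi)\}\ge 1-\beta$. The estimator may be tailored to this $\Pi$.

### 3.1 Lower bound

**Theorem 2.** *Let $3\le n\le K/2$ and $\beta\le1/6$. Suppose that $K(\Pi)=K$, that there are at most $n$ documents, and that the topics of $\Pi$ can be counted at level $\beta$. Then*
$$
T\gtrsim K^{(n+2)/(n-2)}\log(1/\beta).
$$

The proof dissolves one topic into the others. The following geometric result shows that, for some topic, this changes the data very little.

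**Proposition 3.** *Let $n\ge3$ and $0<\delta\le1$. Let $q_1,\dots,q_K$ be probability vectors in $\mathbb R^n$, each at Hellinger distance at least $\delta$ from the cone generated by the others. Then*
$$
K\le (C/\delta)^{(n-2)/2}.
$$

**Remark 1** (The exponent). In the Euclidean metric this exponent is classical (Dudley, 1974; Bronshtein and Ivanov, 1975), and we use the classical device of adding to each vertex its normal vector. The Euclidean result does not apply directly. Near the boundary of the simplex, a Hellinger gap $\delta$ can be a Euclidean gap of order $\delta^2$. Proposition 3 shows that rare counts nevertheless give no advantage, uniformly in the dimension.

### 3.2 A procedure that attains the bound

Algorithm 1 compares row maxima of a co-occurrence matrix, as does Algorithm 2 of BBW. We clip one of the two factors and change the final step. The latter change makes the procedure honest even when the angle condition fails.

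> **Algorithm 1** (Count the topics). Input: $Y$, a level $\beta$, and $\kappa\ge1$.
>
> 1. Put $\hat m_j=\|Y_j\|_1$ and $\hat y_j=Y_j/\hat m_j$. If some $\hat m_j=0$, return $\hat K=1$.
> 2. Put $\lambda=3n+2\log(p/\beta)$ and $\hat\eta=2(\lambda/\min_j\hat m_j)^{1/2}$.
> 3. Compute $\hat R_{j\ell}=\sum_i\min(n\hat y_{ji},\kappa)\,\hat y_{\ell i}$ and $G_j=\{\ell:\hat R_{j\ell}\ge\max_{\ell'}\hat R_{j\ell'}-2\kappa\hat\eta\}$.
> 4. Return the number $\hat K$ of distinct sets $G$ among the $G_j$ such that $G_\ell=G$ for all $\ell\in G$.

**Theorem 4.** *Algorithm 1 is $\beta$-honest for every $\kappa$. Suppose further that Assumption 1 holds with $K\ge2$, that $\max_{k,i}nq_{ki}\le\kappa$, and that*
$$
\nu\xi>32\kappa\sqrt{\lambda/m},\qquad\text{where }\ \xi=\min_k\min_{\ell\notin I_k}(1-\tilde A_{\ell k}). \tag{5}
$$
*Then $\hat K=K$ with probability at least $1-\beta$.*

**Corollary 5** (The cost of counting). *Let $3\le n\le K/2$ and $\beta\le1/K$. Among models with $K$ topics and at most $n$ documents, the smallest corpus whose topics can be counted at level $\beta$ has size*
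$$
T\asymp K^{(n+2)/(n-2)}\log(1/\beta).
$$
*This order is attained by Algorithm 1 with $\kappa=2$.*

## 4 Estimation of the word-topic matrix

Let $\mathcal A_s$ be the set of column-stochastic $p\times K$ matrices that have an anchor word for each topic, satisfy Assumption 2, and have all row sums at least $K/(32p)$. The last condition excludes words that are far rarer than average. Recall that $\Lambda=s\log(K/s)$.

### 4.1 Minimax lower bounds

**Theorem 6.** *Let $s\ge2$, $K\ge55s$ and $p\ge2K$. Define*
$$
\tau=\frac{\Lambda}{\log(en/\Lambda)}\quad\text{if } n\ge\Lambda,\qquad\qquad \tau=n\exp\Big(\frac{\Lambda}{192\,n}\Big)\quad\text{if } n<\Lambda .
$$
*For every $W$ and all document lengths,*
$$
\inf_{\hat A}\sup_{A\in\mathcal A_s}\mathbb E\,L_1(\hat A,A)\gtrsim K\min\left\{1,\ \sqrt{\frac{ps}T}+\frac{p\tau}T\right\},
$$
*where $\hat A$ may depend on $W$. Without the term $p\tau/T$, the bound holds even if the topic of every sampled word is observed.*

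**Remark 2** (The two terms). The first term counts parameters, as do the lower bounds of BBW and of Bing, Bunea and Wegkamp (2020b). The second is the cost of identifying which topics use a word. Its support carries about $\Lambda$ nats of information, and about $\tau$ occurrences, scattered over $n$ documents, are needed to convey them.

### 4.2 An estimation procedure for $A$

The procedure uses containment between sets of documents. If a word makes appreciable use of topic $k$, it appears in nearly all documents where an anchor word of $k$ appears. We take the $N_i$ to be even, and split each document at random into two halves. The two half-corpora are independent.

> **Algorithm 2** (Estimate $A$). Input: $Y$.
>
> 1. From the first half, compute the empirical profiles $\hat y_j$ and their supports $\hat D_j$. From the second half, compute the counts $\check Y_j$ and the empirical profiles $\check y_j$.
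> 2. Write $\ell\prec j$ if $\hat y_\ell(\hat D_j^c)\le1/10$. Put $\iota_j=\max_{\ell\prec j}\hat y_j(\hat D_\ell^c)$.
> 3. Visit the words with $\iota_j\le1/100$ in increasing order of $\iota_j$. Keep $j$ if $\mathrm{TV}(\hat y_j,\hat y_\ell)>1/2$ for every word $\ell$ already kept. Call the kept words $j_1,\dots,j_{\hat K}$.
> 4. For each word $j$, put $\hat S_j=\{k:j_k\prec j\}$. By linear programming, find vectors $\phi_k\in\mathbb R_+^n$, $k\in\hat S_j$, with $\sum_k\phi_k\le\mathbf 1$ and $\langle\phi_k,\hat y_{j_k}\rangle\ge 9/10$. Let $\Phi_j$ have rows $\phi_k$, and let $\Omega_j=(\langle\phi_k,\check y_{j_l}\rangle)_{k,l\in\hat S_j}$.
> 5. Let row $j$ of $\hat B$ equal $(2\Omega_j^{-1}\Phi_j\check Y_j)_+$ on $\hat S_j$, and zero elsewhere. Normalize the columns of $\hat B$ to obtain $\hat A$.

If a step cannot be carried out, the output is an arbitrary column-stochastic matrix. The main costs are $O(p^2n)$ operations in Steps 2 and 3, and one linear program and one linear system per word.

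### 4.3 Upper bounds

**Theorem 7.** *Under Assumptions 1–3, let $d=\max_k|D_k|$ and $\bar s=T^{-1}\sum_jm_js_j\le s$. Algorithm 2 satisfies*
$$
\mathbb E\,L_1(\hat A,A)\lesssim\frac{T}{\min_kt_k}\left\{\sqrt{\frac{\bar s}{m}}+\frac{sd+\log p}{m}\right\}.
$$

The theorem needs only one anchor word per topic. It requires no gap between the anchor words and the other words.

**Corollary 8** (Attaining the optimal rate). *Let $s\ge 2$, $K\ge55s$, $p\ge2K$, $C\Lambda\le n\le K$ and $T\ge p\log^2p$. Minimize the minimax risk over $\mathcal A_s$ with respect to $W$ and the document lengths, using at most $n$ documents and at most $T$ words. The minimum has the order (3). This order is attained by Algorithm 2, for a typical design in which each topic is spread over*
$$
d\asymp \frac{\log(K/s)}{\log(en/\Lambda)}
$$
*documents drawn at random.*

In particular, if also $T\ge ps\log^2(K/s)$, the rate is $K\sqrt{ps/T}$ throughout the range $C\Lambda\le n\le K$.

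Exact zeros in $W$ are not essential, as the next result shows.

**Corollary 9** (Dirichlet weights). *Let the documents have equal even length, with $2\le n\le K\le p\le T$. Let the columns of $W$ be independent $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ vectors, where*
$$
\frac{C\log K}{n}\le\alpha\le\frac{c}{s\log T}.
$$
*With probability $1-O(1/K)$ over $W$, Algorithm 2 satisfies*
$$
\sup_{A\in\mathcal A_s}\mathbb E\big[L_1(\hat A,A)\mid W\big]\lesssim K\left\{\sqrt{\frac{ps}T}+\frac{ps\,n\alpha\log T}{T}\right\}.
$$

This allows $n\asymp s\log K\log T$. Under the conditions of Theorem 6, the rate is optimal once $T\ge ps(n\alpha\log T)^2$.

#### 4.3.1 Comparison with existing results

For sparse $A$, Bing, Bunea and Wegkamp (2020b) and Wu, Zhang and Cai (2023) obtain the rate $K\sqrt{\|A\|_0/T}$ up to a logarithmic factor, with $W$ of full rank. Theorem 7 removes both the rank condition and the logarithm in the leading term. It needs Assumption 3 instead, so the two sets of conditions are not nested. For Dirichlet weights, the sufficient condition in the supplement of BBW requires $n\gtrsim K\log K$.

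Assumption 3 is a weighted expansion property. Expanders are standard in sparse recovery (Berinde et al., 2008), including under Poisson noise (Raginsky et al., 2011). The screening rule in Step 4 is a noisy form of list decoding in group testing (Indyk, Ngo and Rudra, 2010). The strategy of first localizing a support, and then estimating on it without a logarithmic loss, appears in Chen, Kairouz and Özgür (2021). In these works the measurement scheme is known. Here the profiles $q_k$ and their number must be learned from words that are as noisy as the one being estimated.

**Remark 3** (Scope). The lower bounds in (2) and (3) hold for all $W$, while the matching upper bounds hold for the classes described above. We do not characterize the risk at every individual $W$. For $n\ll\Lambda$, we have no upper bound that matches Theorem 6.

## Appendix A Control of the stochastic error

**Lemma 10.** *Let $Y$ have independent binomial coordinates, with a mean $M$ that has at most $v$ nonzero entries. For $x>0$,*
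$$
\mathbb P\{H^2(Y,M)>3v+2x\}\le e^{-x}.
$$
*Moreover, if $Y$ and $M$ are nonzero, then*
$$
H\Big(\frac{Y}{\|Y\|_1},\frac{M}{\|M\|_1}\Big)\le \frac{2H(Y,M)}{\sqrt{\max(\|Y\|_1,\|M\|_1)}}.
$$

*Proof.* A binomial variable obeys the Poisson Chernoff bound, whose exponent satisfies
$$
y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2 .
$$
Hence $Z_i=(\sqrt{Y_i}-\sqrt{M_i})^2$ has $\mathbb P\{Z_i\ge t\}\le2e^{-t}$, and so $\mathbb Ee^{Z_i/2}\le3$. Markov's inequality and $2\log3<3$ give the first claim. The second is the Euclidean inequality
$$
\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\max(\|a\|,\|b\|)},
$$
applied to $a=\sqrt Y$ and $b=\sqrt M$. ∎

## Appendix B Proofs of Section 3

### B.1 Proof of Proposition 3

Assume $K\ge2$. Put $x_k=nq_k$, $\epsilon=\delta/2$ and $u_{ki}=\max(\sqrt{x_{ki}},\epsilon)$. Then $\sum_ix_{ki}=n$ and $\sum_iu_{ki}\le2n$.

*Step 1: normal vectors.* We construct $f_k\in\mathbb R^n$ such that
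$$
\langle f_k,x_k\rangle=0,\qquad \langle f_k,x_l\rangle\le-\epsilon n\quad(l\ne k),\qquad \sum_i|f_{ki}|u_{ki}\le3n. \tag{6}
$$
The set $\{x\ge0:H^2(x,x_k)\le n\epsilon^2\}$ is compact and convex, and it does not meet the cone generated by the other $x_l$. Hence some linear functional $f$ is positive on this set and nonpositive on the cone. The set contains the point
$$
x_i^*=(\sqrt{x_{ki}}+\epsilon)^2\ \text{ if }f_i<0,\qquad x_i^*=(\sqrt{x_{ki}}-\epsilon)_+^2\ \text{ otherwise}.
$$
Replace by zero each positive $f_i$ for which $\sqrt{x_{ki}}<\epsilon$. This leaves $\langle f,x^*\rangle>0$ unchanged and preserves $\langle f,x_l\rangle\le0$. Coordinate by coordinate, we now have
$$
\langle f,x_k\rangle>\langle f,x_k-x^*\rangle\ge\epsilon\sum_i|f_i|u_{ki}.
$$
Scale $f$ so that $\sum_i|f_i|u_{ki}=n$. Then $t=\langle f,x_k\rangle/n>\epsilon$, and $f_k=(f-t\mathbf 1)/\max(1,t)$ satisfies (6).

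*Step 2: dyadic classes.* Round $u_{ki}$ and $\max(|f_{ki}|u_{ki},\epsilon)$ up to integer powers of two, called $U_i$ and $V_i$. Then
$$
U_i,V_i\ge\epsilon,\qquad \sum_iU_i\le4n,\qquad\sum_iV_i\le8n .
$$
Group the indices $k$ by the value of $(U,V)$, and fix one class. Define
$$
\rho_i=(V_i/U_i^3)^{1/2},\qquad X_{ki}=\rho_ix_{ki},\qquad F_{ki}=f_{ki}/\rho_i,\qquad b_i=\max(U_iV_i,\epsilon),\qquad r=\sqrt{\epsilon n}.
$$
We have $\langle F_k,X_l\rangle=\langle f_k,x_l\rangle$, $|X_{ki}|\le\sqrt{b_i}$ and $|F_{ki}|\le2\sqrt{b_i}$.

If $\sqrt{x_{ki}}\ge\epsilon$, then $X_{ki}\ge\sqrt{U_iV_i}/4$. Otherwise $U_iV_i\le16r^2$. If $|f_{ki}|u_{ki}\ge\epsilon$, then $|F_{ki}|\ge\sqrt{U_iV_i}/2$. Otherwise $U_iV_i\le8r^2$. Since also $\epsilon\le r^2$, it follows that
$$
(\|X_k\|_2+r)(\|F_k\|_2+r)\ge\tfrac1{16}\max_ib_i. \tag{7}
$$

*Step 3: disjoint tubes.* Let $\mathcal T_k$ be the Euclidean $r$-neighborhood of the rectangle $\{aX_k+a'F_k:a,a'\in[1,2]\}$.

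Take $k\ne l$ in the class. The difference between a point of the $k$th rectangle and a point of the $l$th has the form $z+z'$, where $z=a_1X_k-a_2X_l$, $z'=a_3F_k-a_4F_l$ and $a_1,\dots,a_4\in[1,2]$. By (6),
$$
\|z+z'\|_2^2\ge4\langle z,z'\rangle\ge8\epsilon n>(2r)^2 .
$$
So the tubes are disjoint.

The rectangle has orthogonal sides of lengths $\|X_k\|_2$ and $\|F_k\|_2$. Enlarge it by $r/2$ on each side, and take its product with a centered cube of side $\sqrt\epsilon$ in the $n-2$ orthogonal directions. The result lies in $\mathcal T_k$. By (7),
$$
\mathrm{vol}(\mathcal T_k)\ge\tfrac1{16}\,\epsilon^{(n-2)/2}\max_ib_i .
$$
As $b_i\ge\epsilon$, all tubes lie in the ellipsoid $\{z:\sum_iz_i^2/b_i\le49n\}$, whose volume is at most $C^n\prod_i\sqrt{b_i}$. Using $\max_ib_i\ge\prod_ib_i^{1/n}$, we find that the class has at most
$$
C^n\epsilon^{-(n-2)/2}\prod_ib_i^{\theta}\ \text{ members},\qquad \theta=\tfrac12-\tfrac1n\in[\tfrac16,\tfrac12].
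$$

*Step 4: summation.* Every class satisfies $1\le e^{12n}\prod_ie^{-U_i-V_i}$. Therefore
$$
\sum_{\text{classes}}\prod_ib_i^\theta\le e^{12n}\Big\{\sum_{U,V}\max(UV,\epsilon)^\theta e^{-U-V}\Big\}^n,
$$
where $U$ and $V$ now range over the powers of two that are at least $\epsilon$. The sum in braces is at most
$$
\Big(\sum_UU^\theta e^{-U}\Big)^2+C\epsilon^{1/6}\log^2(2/\epsilon)\le C.
$$
Hence $K\le C^n\epsilon^{-(n-2)/2}$. The claim follows because $n\le3(n-2)$. ∎

### B.2 Proof of Theorem 2

Factor $\Pi=AW$ as in Proposition 1, giving zero rows of $A$ to any zero rows of $\Pi$. At most $n\le K/2$ topics have an entry $W_{ki}>1/2$, and fewer than $K/4$ have $t_k>4T/K$. Let $\mathcal K$ be the set of remaining topics, so that $|\mathcal K|\ge K/4$.

Fix $k\in\mathcal K$ and a nonnegative combination $w'$ of the other rows of $W$. Replace row $k$ by $w'$ and renormalize the columns, obtaining $W'$. Because of the anchor words, the rows of $\Pi'=AW'$ generate the same cone as the rows of $W'$. That cone is generated by $K-1$ rows, so $K(\Pi')\le K-1$. The event $\{\hat K=K\}$ thus tests $\Pi$ against $\Pi'$ with both errors at most $\beta$.

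In both models the words are produced from their topic labels by the same matrix $A$. It therefore suffices to compare the laws of the labels. Write $w=W_{ki}$. For one label in document $i$, the Hellinger affinity is $\cos\vartheta$, where $\vartheta$ is the angle between $(\sqrt{1-w},\sqrt w)$ and $(\sqrt{1-w},\sqrt{w_i'})$. Since $w\le1/2$,
$$
\tan^2\vartheta=\frac{(1-w)(\sqrt w-\sqrt{w'_i})^2}{(1-w+\sqrt{ww'_i})^2}\le2(\sqrt w-\sqrt{w_i'})^2,\qquad \cos^2\vartheta\ge e^{-\tan^2\vartheta}.
$$
The squared affinity for the whole corpus is therefore at least $\exp\{-2H^2(t_kq_k,x')\}$, where $x'=(N_iw_i')_i$. By Le Cam's inequality, the two errors of any test sum to at least half the squared affinity. Hence
$$
H^2(t_kq_k,x')\ge\tfrac12\log\frac1{4\beta}\ge\tfrac1{10}\log\frac1\beta .
$$
Here $x'$ is an arbitrary point of the cone generated by the other profiles. So the $q_k$, $k\in\mathcal K$, satisfy the hypothesis of Proposition 3 with
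$$
\delta^2=\frac{K\log(1/\beta)}{40T}.
$$
Taking $x'=0$ shows that $\delta\le1$. If there are fewer than $n$ documents, we add zero coordinates. Thus $K/4\le(C/\delta)^{(n-2)/2}$, which rearranges to the claim. ∎

### B.3 Proof of Theorem 4

By Lemma 10, with probability at least $1-\beta$ we have $H^2(Y_j,M_j)\le\lambda$ for all $j$. We work on this event.

*Honesty.* If some $\hat m_j=0$, then $\hat K=1\le K(\Pi)$. Otherwise $\mathrm{TV}(\hat y_j,y_j)\le\hat\eta$ for all $j$, and we use the factorization of Proposition 1. Let $f_j=(\min(n\hat y_{ji},\kappa))_i$. Then
$$
|\hat R_{j\ell}-\langle f_j,y_\ell\rangle|\le\kappa\hat\eta,
$$
so $G_j$ contains every maximizer of $\ell\mapsto\langle f_j,y_\ell\rangle$. A linear function on a polytope is maximized at a vertex. Hence $G_j\supseteq I_k$ for some $k$. Distinct sets counted in Step 4 are disjoint, and so $\hat K\le K(\Pi)$.

*Exact recovery.* Since $\nu\xi\le\kappa$, condition (5) gives $m\ge4\lambda$. Hence $\hat m_j\ge m/4$ and $\hat\eta\le4\sqrt{\lambda/m}$.

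Let $j\in I_k$. Clipping at $\kappa$ does not increase the distance to $nq_k$, so $\|f_j-nq_k\|_1\le2n\hat\eta$. As $\|y_\ell\|_\infty\le\kappa/n$, we get
$$
|\hat R_{j\ell}-n\langle q_k,y_\ell\rangle|\le3\kappa\hat\eta .
$$
For $\ell\notin I_k$ we have $n\langle q_k,y_\ell\rangle\le n\|q_k\|_2^2-\nu\xi$. Since $\nu\xi>8\kappa\hat\eta$, this gives $\hat R_{j\ell}<\hat R_{jj}-2\kappa\hat\eta$. Thus $G_j\subseteq I_k$, and the first part forces $G_j=I_k$. Every $I_k$ is therefore counted. ∎

### B.4 Proof of Corollary 5

The lower bound is Theorem 2. For the upper bound we may assume $n\le\lceil\log K\rceil+2$. Indeed, reducing $n$ to this value increases $K^{4/(n-2)}$ by a factor of at most $e^4$.

By Vaaler (1979), every central section of a cube of unit side has volume at least one. So $\{x\perp\mathbf 1:\|x\|_\infty\le1\}$ has $(n-1)$-dimensional volume at least $2^{n-1}$. For a large universal $C_1$, removing the centered ball of radius $\sqrt n/C_1$ leaves volume at least one. What remains lies in $\{tu:0\le t\le1,\ u\in\mathcal U\}$, where
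$$
\mathcal U=\{u\perp\mathbf 1:\|u\|_2=\sqrt n,\ \|u\|_\infty\le C_1\}.
$$
For $\theta\le1$, take a maximal $\theta\sqrt n$-separated subset of $\mathcal U$, of size $K'$. The remaining set is covered by $2K'/\theta$ balls of radius $2\theta\sqrt n$. Comparing volumes gives $K'\ge(c/\theta)^{n-2}$. With $\theta=cK^{-1/(n-2)}$ we obtain $K$ separated points $u_1,\dots,u_K$.

Put $\bar q_k=n^{-1}\{\mathbf 1+u_k/(2C_1)\}$. These are probability vectors with entries in $[1/(2n),3/(2n)]$, and
$$
n\langle\bar q_k,\bar q_k-\bar q_l\rangle=\frac{\|u_k-u_l\|_2^2}{8C_1^2n}\ge\frac{\theta^2}{8C_1^2}.
$$
Take
$$
A=I_K,\qquad W_{ki}=\frac{\bar q_{ki}}{\sum_l\bar q_{li}},\qquad N_i=\Big\lceil m_0\sum_l\bar q_{li}\Big\rceil,\qquad m_0=C\theta^{-4}\log(1/\beta),
$$
where $I_K$ here denotes the identity matrix. Then $m\ge m_0$ and $q_{ki}=\bar q_{ki}\{1+O(1/m_0)\}$. For large $C$ it follows that $nq_{ki}\le2$ and $\nu\gtrsim\theta^2$. Also $\xi=1$ and $\lambda\lesssim\log(1/\beta)$. Thus (5) holds for large $C$, while $T\le2Km_0$ has the stated order. ∎

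## Appendix C Proofs of Section 4

### C.1 Proof of Theorem 6

Put
$$
r=\lfloor s/2\rfloor,\qquad L=\Big\lfloor \frac K{2r}\Big\rfloor,\qquad h=\Big\lfloor\frac{p-K}{2L}\Big\rfloor,\qquad a=\frac1{16h}.
$$
Then
$$
L\ge55,\qquad \frac K4\le rL\le \frac K2,\qquad \frac{K}{32p}\le ra\le\frac K{4p},\qquad r\log L\ge\frac\Lambda6 .
$$
Select the $rL$ topics with the smallest $t_k$. Each of them has $t_k\le2T/K$. Arrange them in $r$ groups of size $L$.

Form $2h$ blocks of $L$ words. In every block, give the $b$th word weight $a$ in the $b$th topic of each group. Reserve $K$ further words as principal anchors. Fewer than $2L\le K$ words remain, and we make them anchors of distinct topics, with weight $1/4$.

We perturb the blocks in two ways. In each family, the principal anchors complete the column sums to one. Their weights are constant over the family and at least $1/2$. Consequently both families lie in $\mathcal A_s$, and within a family $L_1(A,A')=\|A-A'\|_1$. Replacing $\hat A$ by a nearest member of the family at most doubles its loss, so we may assume that $\hat A$ belongs to the family.

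*The first term.* Pair the blocks. For each pair and each selected topic, replace the two weights $(a,a)$ by $(a\pm\theta a,\,a\mp\theta a)$, where
$$
\theta=\tfrac14\min\big(1,\sqrt{pr/T}\big).
$$
This gives a hypercube of dimension $hrL$, in which each sign contributes $4\theta a$ to the $\ell_1$ distance. Even with the topic labels observed, the Kullback–Leibler divergence between neighbors is at most $16t_k\theta^2a\le1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that the worst-case expected number of wrong signs is at least a constant multiple of $hrL$. The risk is therefore $\gtrsim hrL\,\theta a\asymp K\theta$.

*The second term.* Let $\psi(x)=\log(1+x)+x\log(1+1/x)$. This increasing concave function is the largest entropy of a nonnegative integer variable with mean $x$. We claim that $t=c_1\tau$ satisfies
$$
n\psi(t/n)\le\Lambda/96 \tag{8}
$$
for a small universal $c_1$.

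If $n\ge\Lambda$, the left side is at most
$$
t\{1+\log(1+n/t)\}\le c_1\{4+\log(1/c_1)\}\Lambda .
$$
If $n<\Lambda$, put $x=\Lambda/n$. For $x\ge384$ we have $\psi(c_1e^{x/192})\le2+x/192\le x/96$. For $x<384$ we have $\psi(c_1e^{x/192})\le\psi(c_1e^2)\le1/96$. This proves (8).

Return to the unperturbed blocks, and let $\theta=\min(1,pt/T)$. For each block and each group, draw an independent uniform bijection from the topics of the group to the words of the block. Give every topic an extra weight $\theta a$ on its assigned word. Each row then has at most $2r\le s$ nonzero entries. The collection $\sigma$ of bijections has $D=2hrL$ coordinates, and $\|A^\sigma-A^{\sigma'}\|_1$ equals $2\theta a$ times the Hamming distance between $\sigma$ and $\sigma'$.

Let $Z_{ji}$ count the occurrences of word $j$ in document $i$ that are produced by the extra weights. The probabilities of all other occurrences do not depend on $\sigma$. Hence, given $Z$, the law of $Y$ does not depend on $\sigma$. For each of the $2hL$ words in the blocks,
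$$
\sum_i\mathbb EZ_{ji}\le r\theta a\cdot\frac{2T}K\le t .
$$
By subadditivity of entropy, concavity of $\psi$, and (8), the mutual information satisfies
$$
I(\sigma;Y)\le\sum_{j,i}\psi(\mathbb EZ_{ji})\le2hL\,n\psi(t/n)\le\tfrac1{16}D\log L .
$$

The number $F$ of fixed points of a uniform permutation has factorial moments at most one, so $\mathbb EL^F\le e^{L}$. Hence any fixed $\sigma'$ agrees with $\sigma$ in at least $D/2$ coordinates with probability at most
$$
(e/\sqrt L)^D\le L^{-D/4}.
$$
Fano's inequality for approximate recovery (Duchi and Wainwright, 2013) states that, if every fixed guess succeeds with probability at most $\pi$, then any estimator succeeds with probability at most $\{I(\sigma;Y)+\log2\}/\log(1/\pi)$. Here this bound is at most $1/2$. The risk is therefore $\gtrsim\theta aD\asymp K\theta$. ∎

### C.2 Proof of Theorem 7

We may assume $m\ge1$. Put $\eta^2=8\{3sd+2\log(2pm)\}/m$, and note that
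$$
\eta^2\lesssim m^{-1/2}+\frac{sd+\log p}m .
$$
The loss is at most $2K\le2T/\min_kt_k$, so we may also assume $\eta\le1/100$.

Each $M_j$ has at most $sd$ nonzero entries. Let $\mathcal E_1$ be the event that every word occurs in the first half and that $\max_jH(\hat y_j,y_j)\le\eta$. Define $\mathcal E_2$ in the same way for the second half. By Lemma 10, each event fails with probability at most $1/(2m)$. These failures contribute at most $2K/m$ to the risk.

Steps 1 and 2 take place on $\mathcal E_1$. Assumption 3, applied to pairs, gives $q_l(D_k)\le1/10$ for $l\ne k$. Together with (4), this yields
$$
y_j(D_k^c)\ge0.9\,(1-\tilde A_{jk}),\qquad y_j(\hat D_j^c)\le\eta^2\qquad\text{for all }j,k. \tag{9}
$$

*Step 1: the kept words.* Let $j\in I_k$ and $\ell\prec j$. Since $\hat D_j\subseteq D_k$, we have $y_\ell(D_k^c)\le0.1+\eta$. By (9), $\tilde A_{\ell k}\ge1/2$, and hence $q_k(\hat D_\ell^c)\le2\eta^2$. By (4), $\hat y_j(\hat D_\ell^c)\le(1+\sqrt2)^2\eta^2$. Thus
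$$
\iota_j\le6\eta^2\qquad\text{for every anchor word } j. \tag{10}
$$

Now let $j$ be any word. By (9), some topic $k$ has $q_k(\hat D_j^c)\le\eta^2$. An anchor word $\ell$ of this topic satisfies $\hat y_\ell(\hat D_j^c)\le4\eta^2$, so $\ell\prec j$. Therefore $\hat y_j(D_k^c)\le\hat y_j(\hat D_\ell^c)\le\iota_j$. By (4) and (9),
$$
0.9\,(1-\tilde A_{jk})\le2\iota_j+2\eta^2. \tag{11}
$$

By (11), each word visited in Step 3 of the algorithm has $\mathrm{TV}(\hat y_j,q_k)\le0.04$ for some $k$. Distinct topics have $\mathrm{TV}(q_k,q_l)\ge0.9$. By (10), all anchor words are visited. The algorithm therefore keeps exactly one word per topic, namely the first one visited, and this word has $\iota_j\le6\eta^2$. So $\hat K=K$ and, after relabeling, (11) gives
$$
\mathrm{TV}(y_{j_k},q_k)\le16\eta^2,\qquad \mathrm{TV}(\hat y_{j_k},q_k)\le0.02. \tag{12}
$$

*Step 2: screening.* If $k\in\hat S_j$, then $q_k(D_{S_j})\ge q_k(\hat D_j)\ge0.88$. Suppose that $\hat S_j$ contained $s_j$ topics outside $S_j$. Their union with $S_j$ would then violate Assumption 3. Hence $|\hat S_j|\le2s_j$.

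If $k\notin\hat S_j$, then $q_k(\hat D_j^c)\ge0.08$. By (9),
$$
\sum_{k\notin\hat S_j}\tilde A_{jk}\le13\eta^2. \tag{13}
$$

To see that the linear program is feasible, start with $S=\hat S_j$. By Assumption 3, some $k\in S$ has $q_k(E_k)\ge0.95$, where $E_k=D_k\setminus D_{S\setminus\{k\}}$. Remove $k$ from $S$ and repeat. The sets $E_k$ are disjoint, and by (12) their indicators satisfy the constraints.

*Step 3: the linear system.* We now work on $\mathcal E_1\cap\mathcal E_2$, where $\mathrm{TV}(\hat y_{j_k},\check y_{j_k})\le0.02$. The nonnegative matrix $\Omega_j$ has column sums at most one and diagonal entries at least $0.88$. Hence $\|\Omega_j-I\|_{1\to1}\le0.24$ and $\|\Omega_j^{-1}\|_{1\to1}\le2$.

Let $B_{jk}=m_j\tilde A_{jk}=t_kA_{jk}$. We have
$$
2\check Y_j-\sum_{k\in\hat S_j}B_{jk}\check y_{j_k}=(2\check Y_j-M_j)+\sum_{k\notin\hat S_j}B_{jk}q_k+\sum_{k\in\hat S_j}B_{jk}(q_k-y_{j_k})+\sum_{k\in\hat S_j}B_{jk}(y_{j_k}-\check y_{j_k}).
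$$
Apply $\Omega_j^{-1}\Phi_j$ to both sides. The map $\Phi_j$ is an $\ell_1$ contraction, and taking positive parts does not increase the error. By (12) and (13),
$$
\|\hat B_{j\cdot}-B_{j\cdot}\|_1\lesssim m_j\eta^2+\|\Phi_j(2\check Y_j-M_j)\|_1+\sum_{k\in\hat S_j}B_{jk}\|\Phi_j(\check y_{j_k}-y_{j_k})\|_1. \tag{14}
$$

Condition on the first half, which fixes $\Phi_j$ and the $j_k$. For any word $\ell$, the variance of $\langle\phi_k,2\check Y_\ell\rangle$ is at most $2\langle\phi_k,M_\ell\rangle$. The Cauchy–Schwarz inequality and $|\hat S_j|\le2s_j$ give
$$
\mathbb E\|\Phi_j(2\check Y_\ell-M_\ell)\|_1\le2\sqrt{s_jm_\ell}.
$$
Moreover,
$$
m_\ell\|\Phi_j(\check y_\ell-y_\ell)\|_1\le\|\Phi_j(2\check Y_\ell-M_\ell)\|_1+\big|2\|\check Y_\ell\|_1-m_\ell\big|,
$$
and the last term has expectation at most $\sqrt{2m_\ell}$. Inserting these bounds in (14) gives
$$
\mathbb E\big[\|\hat B_{j\cdot}-B_{j\cdot}\|_1\,\mathbf 1_{\mathcal E_1\cap\mathcal E_2}\big]\lesssim m_j\big(\sqrt{s_j/m}+\eta^2\big).
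$$

Column $k$ of $B$ sums to $t_k$, so $\|\hat A_{\cdot k}-A_{\cdot k}\|_1\le2\|\hat B_{\cdot k}-B_{\cdot k}\|_1/t_k$. Summing over $j$ and $k$, and using $\sum_jm_j\sqrt{s_j}\le T\sqrt{\bar s}$, completes the proof. ∎

### C.3 Proof of Corollary 8

The lower bound is Theorem 6. For the upper bound we use the standard random construction of an expander. Put
$$
\ell=\log(en/\Lambda),\qquad d=\lceil240\log(K/s)/\ell\rceil .
$$
Since $n\le K$, we have $\ell\le\log(K/s)$. Hence $240\le d\le480\log(K/s)/\ell$.

Each topic draws $d$ documents uniformly, with replacement. Let $c_{ki}$ be the number of times topic $k$ draws document $i$, and set $q_{ki}=c_{ki}/d$.

Fix a set $S$ of $u\le2s$ topics, and expose its $ud$ draws one at a time. Each draw repeats an earlier document with conditional probability at most $ud/n$. The sum $\sum_{k\in S}q_k(D_{S\setminus\{k\}})$ is at most $2/d$ times the number of repeats. So $S$ can violate Assumption 3 only if there are more than $ud/40$ repeats. By the Chernoff and union bounds, Assumption 3 fails with probability at most
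$$
\sum_{u=1}^{2s}\left\{\frac{eK}{u}\Big(\frac{40e\,ud}{n}\Big)^{d/40}\right\}^u .
$$
The expression in braces increases with $u$. For $n\ge C\Lambda$ with $C$ large, we have $80e\,sd/n\le e^{-\ell/2}$. The expression is therefore at most $(e/2)(K/s)^{-2}<1/100$, and Assumption 3 holds with probability at least $0.98$.

If $T<2Kd$, then (3) is of order $K$ and there is nothing to prove. Otherwise take
$$
N_i=2\Big\lfloor \frac T{2Kd}\Big\rfloor\sum_kc_{ki},\qquad W_{ki}=\frac{c_{ki}}{\sum_lc_{li}},
$$
and discard the empty documents. The corpus has at most $T$ words, the profiles are the $q_k$, and $t_k\ge T/(2K)$. Every $A\in\mathcal A_s$ then has $m\gtrsim T/p$. Assumption 1 holds because $q_l(D_k)\le1/10$ for $l\ne k$.

Theorem 7 now gives (3), since $sd\lesssim\Lambda/\ell$ and $(p\log p)/T\le\sqrt{p/T}$. ∎

### C.4 Proof of Corollary 9

Write $W_{ki}=g_{ki}/\sum_lg_{li}$, with independent $\mathrm{Gamma}(\alpha)$ variables $g_{ki}$. Since $K\alpha\ge n\alpha\ge C\log K$, with probability $1-O(1/K)$ all row sums of $g$ are within a factor two of $n\alpha$, and all column sums are within a factor two of $K\alpha$.

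Set to zero the $g_{ki}$ that are at most $\zeta=\alpha/T^2$, and normalize the columns to obtain $W^\circ$. Each column moves by at most $2/T^2$ in total variation. The law of the corpus thus moves by at most $2/T$, and the risk by at most $4K/T$. It therefore suffices to apply Theorem 7 to $W^\circ$, for which
$$
t_k\ge \frac T{6K},\qquad q_{ki}\le\frac{18g_{ki}}{n\alpha}.
$$

We have $1/T\le\alpha\le1$. Integration of the Gamma density gives
$$
\mathbb Ee^{g/2}=2^\alpha,\qquad \mathbb E[ge^{g/2}]\le4\alpha,\qquad \mathbb E[e^{g/2};\,g>\zeta]\lesssim\alpha\log T .
$$
By the last bound and Chernoff's inequality, $d\lesssim n\alpha\log T$ with probability $1-O(1/K)$.

Fix $S$ with $|S|=u\le2s$, and let
$$
X_i=\sum_{k\in S}g_{ki}\,\mathbf 1\big\{g_{li}>\zeta\text{ for some }l\in S\setminus\{k\}\big\}.
$$
The set $S$ can violate Assumption 3 only if $\sum_iX_i>un\alpha/360$. Now
$$
e^{X_i/2}-1\le\sum_{k\ne l\in S}g_{ki}\,\mathbf 1\{g_{li}>\zeta\}\exp\Big(\tfrac12\sum_{k'\in S}g_{k'i}\Big).
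$$
The right side has expectation $\lesssim u^2\alpha^2\log T$. This is at most $u\alpha/1440$ when the constant $c$ in the hypothesis is small. The $X_i$ are independent, so
$$
\mathbb P\Big\{\sum_iX_i>\frac{un\alpha}{360}\Big\}\le e^{-un\alpha/1440}\le K^{-3u}.
$$
A union bound over $S$ establishes Assumption 3, and with it the second part of Assumption 1. Theorem 7, with $m\gtrsim T/p$ and $\log p\le\log T$, completes the proof. ∎
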